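# A PRIMAL-DUAL EXTERIOR POINT METHOD FOR NONLINEAR SEMIDEFINITE OPTIMIZATION WITH DESCENT ON THE WHOLE DUAL BOX

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exterior point method of Igarashi and Yabe keeps its multipliers in a box. This alone makes the bound constraints contribute a positive definite term to its Newton matrix. We ask whether this property survives when the bounds are replaced by a matrix inequality. For Newton's linearization it fails, at a suitable primal point, for every multiplier that is not a multiple of the identity. By changing one arithmetic mean in that linearization, we obtain an operator that is positive on the whole box. It also gives a quadratic error estimate, uniformly in the smoothing parameter, near a KKT point satisfying strict complementarity, nondegeneracy and second-order sufficiency. The resulting line search method converges globally for the penalized problem when its iterates are bounded, and Q-quadratically when it accumulates at such a point. The operator is not self-adjoint. We prove that no self-adjoint positive semidefinite choice that is invariant under scaling and orthogonal transformations gives even a superlinear estimate at all such points.

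**Key words:** *nonlinear semidefinite optimization, primal-dual exterior point method, search direction, global convergence, quadratic convergence*

**Mathematics Subject Classification:** *65K05, 90C22, 90C30*

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\ \ X(x)\succeq0,\tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^d$ are twice continuously differentiable, and $\mathbf S^d$ is the space of symmetric matrices of order $d$.

For bounds $x\ge0$, Yamashita and Tanabe [14] introduced a primal-dual exterior point method. It allows the bounds to be violated, and so is easy to warm start. Igarashi and Yabe [7] equipped it with shifted KKT conditions and a differentiable merit function. The method rests on one fact [7, Lemma 3.5]: whenever the multipliers lie in the box $0\le z\le\rho e$, the bounds contribute a positive definite term to the Newton matrix. The multipliers can therefore stay out of the merit function, take a full step, and be clipped to the box. The same mechanism appears in Chan, Golub and Mulet [3] and in Fountoulakis and Gondzio [6]. We ask whether the box $0\preceq Z\preceq\rho I$ can play this role for (1.1) without sacrificing fast local convergence.

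Experience with interior point methods suggests a conflict between these aims. The AHO direction [1] converges fast, but it may fail to exist [13]. The globally convergent methods of Yamashita, Yabe and Harada [16] and of Kato, Yabe and Yamashita [8] use scaled directions such as HKM and NT. Yamashita and Yabe [15] proved superlinear convergence for AHO and two-step superlinear convergence for HKM and NT. Their analysis, like Okuno's for the Monteiro–Tsuchiya family [11], requires iterates very close to the central path; see also [9]. Smoothing and semismooth Newton-type methods [2, 4, 5, 10] need no interior point, and some need less regularity than we assume. They are either local or globalized through the residual of the KKT system, rather than through a penalty function for the objective.

We answer the question in three parts.

1. Newton's linearization does not have the box property, and shrinking the box does not help (Proposition 2.2).
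2. An explicit modification has it (Theorem 3.2). Near a regular KKT point $w^*$, as defined in Section 4, the same direction satisfies
$$\|w+\Delta w-w^*\|\le C(\|w-w^*\|^2+\mu)$$
for every multiplier in the box and every small smoothing parameter $\mu$ (Theorem 4.1). Neither feasibility nor centrality is required.
3. Among rules invariant under scaling and orthogonal transformations, no self-adjoint one has both properties, even for $d=2$ (Theorem 5.1).

To our knowledge, no earlier direction for a matrix inequality has both properties in item 2.

Section 2 sets up the equations and examines Newton's linearization. Section 3 gives the new direction, the algorithm and its global convergence. Section 4 treats local convergence, and Section 5 proves the impossibility result.

## 2 Preliminaries

We write $\langle Y,Z\rangle=\operatorname{tr}YZ$, $Y\circ Z=(YZ+ZY)/2$ and $\mathcal L_UY=U\circ Y$. Norms are Euclidean or Frobenius norms, or the operator norms they induce. A linear operator $\mathcal D$ is called *positive* if $\langle Y,\mathcal DY\rangle>0$ for all $Y\ne0$; it need not be self-adjoint. Fix $\rho>0$ and put

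$$\mathbf S^d_\rho=\{Z:0\preceq Z\preceq\rho I\},\qquad \bar Z=\rho I-Z.$$

Let $A(x)$ and $\mathcal A(x)$ be the derivatives of $g$ and $X$. For $w=(x,y,Z)$, let $L(w)=f(x)-y^Tg(x)-\langle X(x),Z\rangle$. With $|X|_-=(|X|-X)/2$, the penalized problem is

$$\text{minimize } f(x)+\rho\operatorname{tr}|X(x)|_-\quad\text{subject to}\quad g(x)=0.\tag{2.1}$$

For $\mu\ge0$ define

$$U=(X^2+\mu^2I)^{1/2},\qquad P=\tfrac12(U+X),\qquad H=\tfrac12(U-X).$$

In a common orthonormal eigenbasis, the eigenvalues of $X,U,P,H$ are denoted by $\lambda_i,u_i,p_i,h_i$. Thus $p_i+h_i=u_i\ge\mu$ and $p_ih_i=\mu^2/4$. The matrix form of the shifted KKT (SKKT) conditions of [7] is

$$r(w,\mu)\equiv\begin{pmatrix}\nabla_xL(w)\\ g(x)+\mu y\\ U\circ Z-\rho H\end{pmatrix}=0,\qquad Z\in\mathbf S^d_\rho.\tag{2.2}$$

Let $r_0(w)=r(w,0)$. This map is locally Lipschitz, because $X\mapsto|X|$ is Lipschitz. The third component of $r$ can be written as

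$$U\circ Z-\rho H=P\circ Z-H\circ\bar Z=U\circ(Z-\tfrac\rho2I)+\tfrac\rho2X.\tag{2.3}$$

Hence, for $Z\in\mathbf S^d_\rho$,

$$\|r(w,\mu)-r_0(w)\|\le(\|y\|+\rho\sqrt d)\,\mu.\tag{2.4}$$

**Lemma 2.1.** *Let $Z\in\mathbf S^d_\rho$. Then $r_0(w)=0$ if and only if $\nabla_xL(w)=0$, $g(x)=0$ and, in an eigenbasis of $X(x)$,*

$$X(x)=\operatorname{diag}(X_+,0,X_-),\qquad Z=\operatorname{diag}(0,Z_0,\rho I),\qquad X_+\succ0\succ X_-.\tag{2.5}$$

*These are the KKT conditions of* (2.1). *If $Z\prec\rho I$, they are the KKT conditions of* (1.1).

*Proof.* The third equation reads $(|\lambda_i|+|\lambda_j|)Z_{ij}=2\rho|\lambda_i|_-\delta_{ij}$, which is (2.5). Condition (2.5) says that $-Z$ is a subgradient of $\rho\operatorname{tr}|\cdot|_-$ at $X(x)$. If $Z\prec\rho I$, the last block is absent. □

From now on $\mu>0$. Following [7], fix $\sigma>0$ and put

$$F_0(x,\mu)=f(x)+\rho\operatorname{tr}H+\frac{\|g(x)\|^2}{2\mu},\qquad F(x,y,\mu)=F_0(x,\mu)+\frac\sigma2\|g(x)+\mu y\|^2.$$

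Then $\nabla F_0=\nabla f-\mathcal A^*\hat Z+A^Tg/\mu$, where $\hat Z=\rho U^{-1}H\in\mathbf S^d_\rho$.

We consider directions defined by

$$J\Delta w=-r(w,\mu),\qquad J=\begin{pmatrix}G&-A^T&-\mathcal A^*\\ A&\mu I&0\\ \mathcal V\mathcal A&0&\mathcal L_U\end{pmatrix},\tag{2.6}$$

where $G$ is $\nabla_x^2L(w)$ or an approximation of it, and $\mathcal V$ is a linear operator on $\mathbf S^d$. Put

$$\mathcal D=\mathcal L_U^{-1}\mathcal V,\qquad M=G+\mathcal A^*\mathcal D\mathcal A+A^TA/\mu.$$

Elimination turns (2.6) into

$$M\Delta x=-\nabla F_0,\qquad y+\Delta y=-\frac{g+A\Delta x}{\mu},\qquad Z+\Delta Z=\hat Z-\mathcal D\mathcal A\Delta x.\tag{2.7}$$

The derivative of $F$ along $(\Delta x,\Delta y)$ is therefore

$$-\Delta x^TM\Delta x-\sigma\|g+\mu y\|^2.\tag{2.8}$$

Newton's method takes for $\mathcal V$ the derivative $\mathcal V_N$ of (2.3) with respect to $X$. For $Y\in\mathbf S^d$, we always write $W=\mathcal L_U^{-1}Y$, so that $W_{ij}=2Y_{ij}/(u_i+u_j)$. Differentiating $U^2=X^2+\mu^2I$ gives

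$$U'[Y]_{ij}=\frac{\lambda_i+\lambda_j}{u_i+u_j}Y_{ij},\qquad\text{that is,}\qquad U'[Y]=X\circ W.\tag{2.9}$$

Consequently

$$\mathcal V_NY=Z\circ(P\circ W)+\bar Z\circ(H\circ W).\tag{2.10}$$

For $d=1$, the operator $\mathcal D_N=\mathcal L_U^{-1}\mathcal V_N$ is positive on the box. The next proposition shows how badly this fails for matrices.

**Proposition 2.2.** *If $Z\in\mathbf S^d_\rho$ is not a multiple of $I$, there are $X\succ0$, $\mu>0$ and an indefinite $Y$ such that $\langle Y,\mathcal D_NY\rangle<0$.*

*Proof.* Choose an orthonormal basis in which $Z_{12}\ne0$. Let $E_{ij}=e_ie_j^T$ and take

$$X=\operatorname{diag}(1,\mu,\dots,\mu),\qquad W=E_{12}+E_{21}+tE_{22},\qquad Y=U\circ W.$$

The matrix $Y$ is indefinite, since $Y_{11}=0\ne Y_{12}$. As $\mu\to0$ we have $P\to E_{11}$ and $H\to0$, so

$$\langle Y,\mathcal D_NY\rangle=\langle W,\mathcal V_NY\rangle\to\langle Z,W\circ(E_{11}\circ W)\rangle=\tfrac12(Z_{11}+Z_{22}+tZ_{12}).$$

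This is negative for a suitable $t$. □

Consider a linear objective subject to $X+xY\succeq0$, with $x\in\mathbf R$. The feasible set is a compact interval, and $x=0$ is an interior point. At this point $M<0$, so Newton's direction is an ascent direction unless $\nabla F_0=0$. Since $M>0$ for the multiplier $\rho I/2$, the Newton system is singular for some multiplier between $Z$ and $\rho I/2$.

## 3 Algorithm and Its Global Convergence

The results of this section and the next also hold, with the same proofs, if $\mathbf S^d$ is replaced by a space of block diagonal matrices. Blocks of order one give the setting of [7].

### 3.1 Outer iteration

**Algorithm EP**

**Step 0.** (Initialize) Choose $w_0$ with $Z_0\in\mathbf S^d_\rho$. Set $\eta_{-1}=2$ and $k=0$.

**Step 1.** (Parameters) If $r_0(w_k)=0$, stop. Otherwise set $\eta_k=\min\{\eta_{k-1}/2,\|r_0(w_k)\|\}$ and $\mu_k=\eta_k^2$.

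**Step 2.** (Approximate SKKT point) Run Algorithm LS below from $w_k$ to obtain $w_{k+1}$ with $\|r(w_{k+1},\mu_k)\|\le\eta_k^{3/2}$ and $Z_{k+1}\in\mathbf S^d_\rho$.

**Step 3.** (Update) Increase $k$ by one and return to Step 1.

Since $\eta_k\le2^{-k}$ and $r$ is continuous, Lemma 2.1 gives the following.

**Theorem 3.1.** *Every accumulation point of an infinite sequence generated by Algorithm EP is a KKT point of* (2.1). *If its multiplier satisfies $Z\prec\rho I$, it is a KKT point of* (1.1).

### 3.2 The search direction

In an eigenbasis of $X$, formula (2.10) says that $\mathcal V_NY$ is the symmetric part of the matrix with entries

$$\sum_l\Big(\frac{p_j+p_l}2Z_{il}+\frac{h_j+h_l}2\bar Z_{il}\Big)W_{lj}.$$

We replace the arithmetic mean of two numbers $b,c$ by a weighted mean that depends on a third number $a$:

$$\kappa(a,b,c)=\frac{(b+c)\,b+(a+b)\,c}{(b+c)+(a+b)}.$$

With $\kappa(0,0,0)=0$, this function is continuous on $[0,\infty)^3$. We define

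$$\mathcal VY=\tfrac12(B+B^T),\qquad B_{ij}=\sum_l\big(\kappa(p_i,p_j,p_l)Z_{il}+\kappa(h_i,h_j,h_l)\bar Z_{il}\big)W_{lj}.\tag{3.1}$$

Grouping equal eigenvalues expresses $B$ through the spectral projectors of $X$, so $\mathcal V$ does not depend on the eigenbasis. It is continuous in $(X,Z)$, as one sees by passing to convergent subsequences of eigenbases. Applying it costs $O(d^3)$ operations, as for $\mathcal V_N$. In the rest of Sections 3 and 4, $\mathcal V$ denotes (3.1).

Two identities, both checked by expansion, explain the choice of $\kappa$:

$$\kappa(a,b,c)-\frac{b+c}2=\frac{(c-b)(a-c)}{2(a+2b+c)},\tag{3.2}$$

$$\frac{\kappa(a,b,c)+\kappa(c,b,a)}2=\frac{(a+b)(c+b)}{(a+b)+(c+b)}\equiv\chi(a,b,c).\tag{3.3}$$

By (3.2), the change to Newton's method is a product of two eigenvalue differences. By (3.3), the quadratic form of $\mathcal D$ is governed by a Cauchy kernel.

**Theorem 3.2.** *Let $X\in\mathbf S^d$, $Z\in\mathbf S^d_\rho$ and $\mu>0$.*

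(i) *The operator $\mathcal D$ is positive. If $\zeta I\preceq Z\preceq(\rho-\zeta)I$ with $\zeta>0$, then $\langle Y,\mathcal DY\rangle\ge\zeta\langle Y,\mathcal L_U^{-1}Y\rangle$.*

(ii) *The numbers $2\kappa(p_i,p_j,p_l)/(u_j+u_l)$ and $2\kappa(h_i,h_j,h_l)/(u_j+u_l)$ lie in $[0,2]$, and $\|\mathcal V\|\le4\rho\sqrt d$.*

(iii) *If $XZ=ZX$, then $\mathcal V=\mathcal V_N$. In particular, this holds at SKKT points and for diagonal problems.*

*Proof.* (i) We have $\langle Y,\mathcal DY\rangle=\sum_{i,j}W_{ij}B_{ij}$. Symmetrizing in $i$ and $l$ and using (3.3), we obtain

$$\langle Y,\mathcal DY\rangle=\sum_{i,j,l}\big(\chi(p_i,p_j,p_l)Z_{il}+\chi(h_i,h_j,h_l)\bar Z_{il}\big)W_{ij}W_{lj}.\tag{3.4}$$

Define vectors $\xi^j(t)$ and $\bar\xi^j(t)$ by

$$\xi^j_i(t)=(p_i+p_j)e^{-t(p_i+p_j)}W_{ij},\qquad \bar\xi^j_i(t)=(h_i+h_j)e^{-t(h_i+h_j)}W_{ij}.$$

Then (3.4) becomes

$$\langle Y,\mathcal DY\rangle=\sum_j\int_0^\infty\big(\xi^j(t)^TZ\,\xi^j(t)+\bar\xi^j(t)^T\bar Z\,\bar\xi^j(t)\big)\,dt\ \ge0.$$

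If this vanishes, then $Z\xi^j(t)=\bar Z\bar\xi^j(t)=0$ for all $j$ and $t$. Both $\xi^j$ and $\bar\xi^j$ integrate to the $j$th column of $W$. Hence $ZW=\bar ZW=0$, and adding these gives $W=0$. The second assertion follows from

$$\sum_j\int_0^\infty(\|\xi^j\|^2+\|\bar\xi^j\|^2)\,dt=\sum_{i,j}\frac{u_i+u_j}2W_{ij}^2=\langle Y,\mathcal L_U^{-1}Y\rangle.$$

(ii) The first claim follows from $0\le\kappa(a,b,c)\le\max\{b,c\}$. The rows of $Z$ and $\bar Z$ have norm at most $\rho$. Hence $|B_{ij}|$ is at most $4\rho$ times the norm of the $j$th column of $Y$.

(iii) If $XZ=ZX$, then $Z_{il}=\bar Z_{il}=0$ unless $\lambda_i=\lambda_l$. In that case (3.2) vanishes. □

### 3.3 Finding an approximate SKKT point

Let $\Pi$ be the orthogonal projection onto $\mathbf S^d_\rho$, which clips eigenvalues to $[0,\rho]$. In this subsection and the next, $\mu$ is fixed and $k$ counts inner iterations.

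**Algorithm LS**

**Step 0.** (Initialize) Take $w_0$ with $Z_0\in\mathbf S^d_\rho$, a tolerance $\varepsilon'>0$, and $\beta,\varepsilon_0\in(0,1)$. Set $k=0$.

**Step 1.** (Direction) Choose $G_k$, solve (2.6) at $w_k$, and set $Z_{k+1}=\Pi(Z_k+\Delta Z_k)$.

**Step 2.** (Full step) If $w^+=(x_k+\Delta x_k,y_k+\Delta y_k,Z_{k+1})$ satisfies $\|r(w^+,\mu)\|\le\varepsilon'$, return $w^+$.

**Step 3.** (Step size) Let $s_k=\Delta x_k^TM_k\Delta x_k+\sigma\|g(x_k)+\mu y_k\|^2$. Take the largest $\alpha_k\in\{1,\beta,\beta^2,\dots\}$ for which $(x_{k+1},y_{k+1})=(x_k,y_k)+\alpha_k(\Delta x_k,\Delta y_k)$ satisfies

$$F(x_{k+1},y_{k+1},\mu)\le F(x_k,y_k,\mu)-\varepsilon_0\alpha_ks_k.$$

**Step 4.** (Termination) If $\|r(w_{k+1},\mu)\|\le\varepsilon'$, return $w_{k+1}$. Otherwise increase $k$ by one and go to Step 1.

Step 2 is a standard safeguard that is not used in [7]. We use two choices of $G_k$.

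- **(a)** In general, $G_k=\nabla_x^2L(w_k)+\tau_kI$, where $\tau_k\ge0$ is the least number such that $v^TM_kv\ge\mu\|v\|^2$ for all $v$.
- **(b)** If $f$ is convex, $g$ and $X$ are affine, and $\mathcal A$ is injective, we may take the unmodified Hessian $G_k=\nabla^2f(x_k)$.

In both cases $M_k$ is positive; for (b) this is Theorem 3.2(i). By (2.7) and (2.8), the algorithm is well defined.

### 3.4 Global convergence of Algorithm LS

The proof follows that of [7, Theorem 3.7].

**Theorem 3.3.** *Use* (a) *or* (b), *and suppose that the inner iterates $x_k$ stay in a bounded set. Then Algorithm LS terminates.*

*Proof.* Suppose that it does not. Since $F$ does not increase and $F_0(x_k,\mu)$ is bounded, $\{y_k\}$ is bounded, and so is $\{w_k\}$. Theorem 3.2 gives $\|\mathcal D_k\|\le4\rho\sqrt d/\mu$ and, in case (a), $\tau_k\le\mu+\|\nabla_x^2L(w_k)\|$. Thus $\{M_k\}$ is bounded.

There is also $c>0$ with $v^TM_kv\ge c\|v\|^2$ for all $k$ and $v$. In case (b), this follows from the positivity and continuity of $\mathcal D$ on a compact set. By (2.7), the directions are bounded.

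Suppose that $s_k\ge s>0$ along a subsequence. Since $\nabla F$ is uniformly continuous on bounded sets, the test in Step 3 holds there for all step sizes below some fixed positive number. Then $F\to-\infty$, which is impossible. Hence $s_k\to0$, so that

$$\Delta x_k\to0,\qquad g(x_k)+\mu y_k\to0,\qquad\nabla F_0(x_k,\mu)=-M_k\Delta x_k\to0.$$

Let $\hat Z_k$ be the value of $\hat Z$ at $x_k$. Since $\hat Z_k\in\mathbf S^d_\rho$ and $\Pi$ is nonexpansive, (2.7) gives $Z_{k+1}-\hat Z_k\to0$. As $x_{k+1}-x_k\to0$, we also have $Z_k-\hat Z_k\to0$. These limits imply $r(w_k,\mu)\to0$, so Step 4 must eventually stop the algorithm. This is a contradiction. □

## 4 Local Convergence Uniformly in the Smoothing Parameter

In this section, the second derivatives of $f$, $g$ and $X$ are locally Lipschitz. Let $w^*$ be a KKT point of (2.1), and write $X^*=X(x^*)$ and $Z^*$ as in (2.5). Let $I_+,I_0,I_-$ be the index sets of the three blocks, and put $\bar Z_0=\rho I-Z_0$. Define

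$$\Omega(Y)=2\operatorname{tr}(Z_0Y_{0+}X_+^{-1}Y_{+0})+2\operatorname{tr}(\bar Z_0Y_{0-}|X_-|^{-1}Y_{-0})+2\rho\sum_{i\in I_+,\,j\in I_-}\frac{Y_{ij}^2}{\lambda_i^*-\lambda_j^*}.$$

We call $w^*$ *regular* if the following conditions hold, with $A$ and $\mathcal A$ evaluated at $x^*$.

**Assumption R**

**(R1)** $0\prec Z_0\prec\rho I$.

**(R2)** The map $v\mapsto(Av,(\mathcal Av)_{00})$ is surjective.

**(R3)** $v^T\nabla_x^2L(w^*)v+\Omega(\mathcal Av)>0$ for every nonzero $v$ in the kernel of that map.

When $Z^*\prec\rho I$, these are the usual strict complementarity, nondegeneracy and second-order sufficient conditions for (1.1), as in [11, 15]. Allowing $I_-\neq\emptyset$ also covers exterior solutions of (2.1). In particular it covers nuclear norm penalties on symmetric matrices, since $\operatorname{tr}|X|=\operatorname{tr}X+2\operatorname{tr}|X|_-$.

**Theorem 4.1.** *Let $w^*$ be regular. There are $\bar\delta,c,C>0$ such that the following hold whenever $\|w-w^*\|\le\bar\delta$, $Z\in\mathbf S^d_\rho$, $0<\mu\le\bar\delta$ and $G=\nabla_x^2L(w)$.*

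(i) *$\|J^{-1}\|\le C$, and $v^TMv\ge c\|v\|^2$ for all $v$.*

(ii) $\|w+\Delta w-w^*\|\le C(\|w-w^*\|^2+\mu)$.

(iii) $\|w-w^*\|\le C\|r_0(w)\|$.

The proof uses two lemmas. Put $\delta=\|w-w^*\|$, and write all matrices in an eigenbasis of $X=X(x)$ with decreasing eigenvalues. Then $\lambda_i=\lambda_i^*+O(\delta)$. Call a pair $(i,j)$ *inner* if $i,j\in I_0$. For inner pairs, $u_i+u_j=O(\delta+\mu)$. For all other pairs, $u_i+u_j$ is bounded away from zero.

**Lemma 4.2.** *Part* (i) *of Theorem 4.1 holds.*

*Proof.* If not, there are $w_\nu\to w^*$ and $\mu_\nu\to0$ for which one of the following holds:

- the least singular value of $J_\nu$ tends to zero;
- there are unit vectors $v_\nu$ with $\limsup v_\nu^TM_\nu v_\nu\le0$.

Pass to a subsequence along which the eigenbases and the bounded coefficients in Theorem 3.2(ii) converge. The limiting basis is an eigenbasis of $X^*$, so (2.5) holds in it. Moreover $\mathcal V_\nu\to\mathcal V^\infty$ and $J_\nu\to J^\infty$ for some operators $\mathcal V^\infty$ and $J^\infty$. By (R1), there is $\zeta>0$ such that $\zeta I\preceq(Z_\nu)_{00}\preceq(\rho-\zeta)I$ for large $\nu$.

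*Step 1: the structure of $\mathcal V^\infty$.* The entries $Z^*_{il}$ and $\bar Z^*_{il}$ vanish unless $i=l$ or $(i,l)$ is inner. In both cases $\lambda_i^*=\lambda_l^*$, and $(i,j)$ is inner exactly when $(l,j)$ is. Hence the inner entries of $\mathcal V^\infty Y$ depend only on the inner entries of $Y$, and the other entries depend only on the other entries.

Let $u_i^*,p_i^*,h_i^*$ denote the values at $(X^*,0)$. Since $\kappa(a,b,a)=(a+b)/2$, for a pair that is not inner we get

$$B^\infty_{ij}=\sum_l\frac{(p_i^*+p_j^*)Z^*_{il}+(h_i^*+h_j^*)\bar Z^*_{il}}{u_i^*+u_j^*}\,Y_{lj}.$$

Thus $B^\infty_{0+}=Z_0Y_{0+}$ and $B^\infty_{0-}=\bar Z_0Y_{0-}$, while $B^\infty_{ij}+B^\infty_{ji}=\rho Y_{ij}$ for $i\in I_+$, $j\in I_-$. The blocks $B^\infty_{++}$, $B^\infty_{--}$, $B^\infty_{+0}$ and $B^\infty_{-0}$ vanish. Therefore

$$\sum_{(i,j)\text{ not inner}}\frac{2Y_{ij}B^\infty_{ij}}{u_i^*+u_j^*}=\Omega(Y).\tag{4.1}$$

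*Step 2: the inner block.* Let $\mathcal V_{\nu,0}$ be the operator (3.1) of order $|I_0|$ formed from the $00$ blocks of $X(x_\nu)$ and $Z_\nu$. It converges to the inner block of $\mathcal V^\infty$. Consider the inner product $(Y,Y')_\nu=\langle Y,\mathcal L_U^{-1}Y'\rangle$, where $U$ is also restricted to this block. Theorem 3.2(i) gives

$$(Y,\mathcal V_{\nu,0}Y)_\nu\ge\zeta\,(Y,Y)_\nu.$$

So every eigenvalue of $\mathcal V_{\nu,0}$ has real part at least $\zeta$. The inner products may degenerate as $\nu\to\infty$, but this bound on the eigenvalues passes to the limit. Hence the inner block of $\mathcal V^\infty$ is invertible.

*Step 3: $J^\infty$ is nonsingular.* Let $J^\infty(v,q,\Sigma)=0$ and $Y=\mathcal Av$. Then

$$\nabla_x^2L(w^*)v-A^Tq-\mathcal A^*\Sigma=0,\qquad Av=0,\qquad\mathcal V^\infty Y+|X^*|\circ\Sigma=0.$$

By Step 2, the inner entries of the last equation give $Y_{00}=0$. Its other entries and (4.1) give $\langle Y,\Sigma\rangle=-\Omega(Y)$. Multiplying the first equation by $v^T$ yields $v^T\nabla_x^2L(w^*)v+\Omega(Y)=0$, so $v=0$ by (R3). Then $\Sigma$ has only inner entries, and (R2) gives $q=0$ and $\Sigma=0$. This excludes the first alternative.

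*Step 4: the form of $M$.* We may assume $v_\nu\to v$. Put $Y_\nu=\mathcal A(x_\nu)v_\nu$ and split the sum (3.4) for $Y_\nu$ in two. By Theorem 3.2(i), the triples with $i,j,l\in I_0$ contribute at least

$$\zeta\,\|(Y_\nu)_{00}\|^2\big/\max_{i\in I_0}u_i.$$

For the other triples we use $\chi(a,b,c)\le\min\{a+b,c+b\}$, which gives

$$\frac{4\chi(p_i,p_j,p_l)}{(u_i+u_j)(u_l+u_j)}\le\frac4{\max\{u_i+u_j,\,u_l+u_j\}}=O(1).$$

The same bound holds with $h$ in place of $p$. Thus only terms with $Z^*_{il}\neq0$ or $\bar Z^*_{il}\ne0$ survive in the limit. Since $\chi(a,b,a)=(a+b)/2$, their sum tends to (4.1) with $Y=\mathcal Av$. Consequently

$$v_\nu^TM_\nu v_\nu\ge v^T\nabla_x^2L(w^*)v+\Omega(\mathcal Av)+o(1)+\frac{\zeta\|(Y_\nu)_{00}\|^2}{\max_{i\in I_0}u_i}+\frac{\|A(x_\nu)v_\nu\|^2}{\mu_\nu},$$

where the term involving $I_0$ is omitted if $I_0$ is empty. Both denominators tend to zero. The second alternative therefore forces $(\mathcal Av)_{00}=0$ and $Av=0$, and then contradicts (R3). □

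**Lemma 4.3.** *For $(w,\mu)$ near $(w^*,0)$ with $Z\in\mathbf S^d_\rho$ and $G=\nabla_x^2L(w)$,*

$$r(w,\mu)+J(w^*-w)=O(\delta^2+\mu).$$

*Proof.* For the first two components this is Taylor's theorem. Put $R=X^*-X$. Since $\mathcal A(x)(x^*-x)=R+O(\delta^2)$ and $\mathcal V$ is bounded, the third component equals

$$\big(U\circ Z^*-\rho H+\mathcal V_NR\big)+(\mathcal V-\mathcal V_N)R+O(\delta^2).\tag{4.2}$$

For $i\in I_0$ we have $\|X^*e_i\|\le|\lambda_i|+\|R\|=O(\delta)$. With $\dagger$ denoting the pseudoinverse, $X^*=X^*(X^*)^\dagger X^*$ and $|X^*|=X^*|X^*|^\dagger X^*$. Hence

$$X^*_{ij}=O(\delta^2),\qquad|X^*|_{ij}=O(\delta^2)\qquad\text{for inner }(i,j).\tag{4.3}$$

*The first term of* (4.2). We use the argument behind the strong semismoothness of the matrix absolute value [12]. By (2.3) and $r_0(w^*)=0$, this term equals

$$\big(U+U'[R]-|X^*|\big)\circ(Z^*-\tfrac\rho2I)+U'[R]\circ(Z-Z^*).$$

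The last product is $O(\delta^2)$ by (2.9). Let $T=|X^*|-U=O(\delta+\mu)$. Expanding $(U+T)^2=(X+R)^2$ gives

$$2U\circ(T-U'[R])=R^2-T^2-\mu^2I.$$

So the entries of $T-U'[R]$ that are not inner are $O(\delta^2+\mu^2)$. For inner pairs, (2.9) and (4.3) give

$$(U+U'[R]-|X^*|)_{ij}=\frac{\mu^2}{u_i}\delta_{ij}+\frac{\lambda_i+\lambda_j}{u_i+u_j}X^*_{ij}-|X^*|_{ij}=O(\delta^2+\mu).$$

*The second term of* (4.2). By (3.2), it is a sum of terms indexed by triples $(i,j,l)$, and those with $l=i$ or $l=j$ vanish. Let $l\ne i,j$, so that $\bar Z_{il}=-Z_{il}$ and $R_{lj}=X^*_{lj}$.

If $(l,j)$ is inner, the term is $O(\delta^2)$ by (4.3) and Theorem 3.2(ii). Suppose that $(l,j)$ is not inner. The right-hand side of (3.2) has modulus at most $|a-c|/2$, and $p_i,h_i$ are 1-Lipschitz functions of $\lambda_i$. The term is therefore at most

$$\frac{2|\lambda_i-\lambda_l|\,|Z_{il}|\,|R_{lj}|}{u_l+u_j}=\frac{2|(XZ-ZX)_{il}|\,|R_{lj}|}{u_l+u_j}.$$

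This is $O(\delta^2)$, because $X^*$ and $Z^*$ commute. □

*Proof of Theorem 4.1.* Part (ii) follows from the two lemmas and the identity

$$J(w+\Delta w-w^*)=-r(w,\mu)-J(w^*-w).$$

The lemmas also give $\delta=O(\|r(w,\mu)\|+\delta^2+\mu)$. Letting $\mu\to0$ and reducing $\bar\delta$ proves (iii). □

**Theorem 4.4.** *Suppose that Algorithm EP, with* (a) *or* (b), *generates an infinite sequence that has a regular accumulation point $w^*$. Then $w_k\to w^*$. For all large $k$, Algorithm LS returns after one linear solve with the unmodified Hessian, and*

$$\|w_{k+1}-w^*\|=O(\|w_k-w^*\|^2).$$

*If $w_0$ is close enough to a regular point $w^*$, the same holds from the first iteration, for as long as the algorithm runs.*

*Proof.* Let $\delta_k=\|w_k-w^*\|$ be small, and suppose that either $k=0$ or $\eta_{k-1}$ is small. In the latter case (2.4) gives

$$\|r_0(w_k)\|\le\eta_{k-1}^{3/2}+O(\eta_{k-1}^2)\le\eta_{k-1}/2.$$

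In either case $\eta_k=\|r_0(w_k)\|$. By Theorem 4.1(iii), this is of exact order $\delta_k$.

Since $\mu_k=\eta_k^2\le c$, part (i) of that theorem shows that the Hessian is not modified. Part (ii) and the nonexpansiveness of $\Pi$ give $\|w^+-w^*\|=O(\delta_k^2)$. By (2.4),

$$\|r(w^+,\mu_k)\|=O(\eta_k^2)\le\eta_k^{3/2},$$

so Step 2 of Algorithm LS returns $w^+$. Now $\delta_{k+1}\le\delta_k/2$ and $\eta_k$ is small, so the argument repeats. □

For convex problems, no assumption on the iterates is needed.

**Corollary 4.5.** *Let $f$ be convex, let $g$ and $X$ be affine with $\mathcal A$ injective, and let* (2.1) *have a regular KKT point $w^*$. From any starting point with $Z_0\in\mathbf S^d_\rho$, Algorithm EP with the unmodified Hessian either stops at $w^*$ or converges to it Q-quadratically.*

*Proof.* The KKT points of (2.1) are the saddle points of $L$ on $\mathbf R^n\times(\mathbf R^m\times\mathbf S^d_\rho)$. They form the product of the convex primal and dual solution sets. By Theorem 4.1(iii), $w^*$ is isolated. So it is the only KKT point, and $x^*$ is the only solution of (2.1).

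Let $\Psi=f+\rho\operatorname{tr}|X|_-+\|g\|^2/2$. Suppose that $\Psi$ is nonincreasing along a ray $x^*+tv$, $v\neq0$. Then $Av=0$, since $f$ has an affine minorant, and the ray consists of solutions of (2.1). This is impossible. Thus the convex function $\Psi$ has bounded level sets, and $\Psi(x)\ge a\|x\|-b$ for some $a>0$ and $b$. For $\mu\le1$ we have $F_0\ge\Psi$. Hence the inner iterates are bounded, and every inner run terminates by Theorem 3.3.

Now let $w=w_{k+1}$, $\mu=\mu_k$ and $\varepsilon'=\mu^{3/4}$. Convexity and the first component of $r$ give

$$f(x^*)\ge f(x)-y^Tg(x)-\langle Z,X\rangle+\langle Z,X^*\rangle-\varepsilon'\|x-x^*\|.$$

The second component gives $-y^Tg\ge(\|g\|^2-\varepsilon'^2)/(2\mu)$. The diagonal of the third component, with $-\lambda_ih_i/u_i=h_i-\mu^2/(2u_i)$, gives

$$-\langle Z,X\rangle\ge\rho\operatorname{tr}H-\rho d\mu/2-\sqrt d\,\varepsilon'.$$

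Hence $\Psi(x)\le F_0(x,\mu)\le O(1)+\varepsilon'\|x-x^*\|$, and the outer iterates $x_k$ are bounded. By (R2), $A$ has full row rank, so $\nabla_xL(w_k)\to0$ bounds $y_k$ as well. Theorems 3.1 and 4.4 finish the proof. □

**Remark 4.6.** Let $X\succ0$ and $\mu\downarrow0$. Then $\mathcal V_NY\to Z\circ Y$, which is the AHO linearization. The limit of $\mathcal V$ defines an interior point direction, in which the last equation of (2.6) becomes

$$\mathcal V\mathcal A\Delta x+X\circ\Delta Z=\tilde\mu I-X\circ Z$$

for a barrier parameter $\tilde\mu$. By Theorem 3.2(i), its operator $\mathcal D$ is positive for all $X,Z\succ0$. By Theorem 4.1, near a regular KKT point of (1.1) its error after one step is $O(\|w-w^*\|^2+\tilde\mu)$, with no centrality condition.

## 5 Necessity of a Nonsymmetric Operator

For scalar bounds, $\mathcal D$ is diagonal and $M$ is symmetric. We now show that this feature cannot be kept.

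By a *rule* we mean any assignment of a linear operator $\mathcal D(X,Z,\mu)$ on $\mathbf S^2$ to each $X\in\mathbf S^2$, $0\prec Z\prec\rho I$ and $\mu>0$. No continuity is required. A rule defines a direction through (2.7), with the exact Hessian. It is *invariant* if, for all $s>0$ and all orthogonal $Q$,

$$\mathcal D(sX,Z,s\mu)=s^{-1}\mathcal D(X,Z,\mu),$$

$$\mathcal D(QXQ^T,QZQ^T,\mu)[QYQ^T]=Q\,\mathcal D(X,Z,\mu)[Y]\,Q^T.$$

Both Newton's rule and the rule (3.1) are invariant. We test rules on the problems

$$\text{minimize }\tfrac12\|X-K\|^2\quad\text{subject to}\quad X\succeq0,\tag{5.1}$$

where $K\in\mathbf S^2$ is nonsingular and $K\succ-\rho I$. Each has a regular KKT point $w^*=(X^*,Z^*)$, with $Z^*=|K|_-$ and $X^*=K+Z^*$.

**Theorem 5.1.** *Take any invariant rule whose operators are self-adjoint and positive semidefinite. Then there are a problem* (5.1), *points $w_\nu\to w^*$ and parameters $0<\mu_\nu\le\|w_\nu-w^*\|^2$ such that*

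$$\liminf_{\nu\to\infty}\frac{\|X_\nu+\Delta X_\nu-X^*\|}{\|w_\nu-w^*\|}>0.$$

*Proof.* Suppose instead that this ratio tends to zero along every such sequence, for every problem (5.1). Let $E=X+\Delta X-X^*$. The first equation of (2.6) gives $Z+\Delta Z=Z^*+E$. Hence, by (2.7),

$$\mathcal D[X-X^*-E]=Z^*-\hat Z+E.\tag{5.2}$$

Put $b=\rho/2$ and $S=E_{12}+E_{21}$. For small $t>0$ let

$$X_t=\begin{pmatrix}1&0\\0&t^3\end{pmatrix},\qquad Z_t=b\begin{pmatrix}\frac32t^2&t\\t&1\end{pmatrix},$$

so that $0\prec Z_t\prec\rho I$. We use (5.2) three times to obtain information about a single operator.

First fix $t$ and take $K=-Z_t$, so that $w^*=(0,Z_t)$. Start from $(\mu X_t,Z_t)$ with smoothing parameter $\mu^2$, and let $\mu\to0$. Then $E=o(\mu)$. The matrix $\hat Z$ equals its value at $(X_t,\mu)$, which tends to zero. By scale invariance,

$$\mathcal D(X_t,Z_t,\mu)[X_t-E/\mu]=Z_t-\hat Z+E.$$

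We can therefore choose $\mu_t\le t^3$ so small that $\|\hat Z\|\le t^3$ at $(X_t,\mu_t)$, and so that $\mathcal D_t=\mathcal D(X_t,Z_t,\mu_t)$ satisfies

$$Y_0=X_t+O(t^3),\qquad\mathcal D_tY_0=Z_t+O(t^3)\tag{5.3}$$

for some $Y_0$. From here on, all estimates refer to $t\to0$.

Next take $K=\operatorname{diag}(1,-b)$, so that $w^*=(E_{11},bE_{22})$. The point $(X_t,Z_t)$ is at a distance of exact order $t$ from $w^*$. With the parameter $\mu_t$, equation (5.2) gives a matrix $Y_1$ with

$$Y_1=o(t),\qquad\mathcal D_tY_1=bE_{22}+o(t).\tag{5.4}$$

Finally keep this $K$ and $\mu_t$, and start from $(Q^TX_tQ,Q^TZ_tQ)$, where

$$Q=\begin{pmatrix}\cos t&\sin t\\-\sin t&\cos t\end{pmatrix}.$$

The distance to $w^*$ is again of exact order $t$. We have $QE_{11}Q^T=E_{11}-tS+O(t^2)$ and $QE_{22}Q^T=E_{22}+tS+O(t^2)$. Conjugating (5.2) by $Q$ therefore gives

$$\mathcal D_t[tS+o(t)]=bE_{22}+btS+o(t).$$

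Subtracting (5.4) and dividing by $t$, we obtain a matrix $Y_2$ with

$$Y_2=S+o(1),\qquad\mathcal D_tY_2=bS+o(1).\tag{5.5}$$

By (5.3) and (5.5),

$$\langle Y_0,\mathcal D_tY_0\rangle=\tfrac32bt^2+O(t^3),\qquad\langle Y_2,\mathcal D_tY_2\rangle=2b+o(1).$$

Since $\mathcal D_t(Y_0-Y_1)=btS+o(t)$, self-adjointness gives

$$\langle Y_2,\mathcal D_tY_0\rangle=\langle Y_2,\mathcal D_t(Y_0-Y_1)\rangle+\langle\mathcal D_tY_2,Y_1\rangle=2bt+o(t).$$

The Cauchy–Schwarz inequality for the positive semidefinite form of $\mathcal D_t$ now yields

$$4b^2t^2\le3b^2t^2+o(t^2),$$

which is a contradiction. □

The loss occurs in the primal variable, so projecting the multiplier cannot repair it. The theorem concerns one step from arbitrary nearby points. It does not exclude superlinear convergence of symmetric methods whose iterates are kept close to a central path.

## 6 Conclusions

The box rule of the exterior point method extends to matrix inequalities, but not through Newton's linearization. The operator (3.1) is positive on the whole box, and it retains quadratic convergence at regular KKT points uniformly in the smoothing parameter. Within invariant rules, the price is a nonsymmetric operator, and it cannot be avoided.

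As in [7], the penalty parameter $\rho$ is fixed, so a limit point may be exterior if $\rho$ is too small. The final unit steps are accepted by the residual test in Algorithm LS; we have not shown that they also pass the Armijo test. We report no numerical experiments.

## References

[1] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results, *SIAM J. Optim.* 8 (1998) 746–768.

[2] C. Bao, C. Ding, F. Feng and J. Li, Stratification for nonlinear semidefinite programming, arXiv:2601.08362.

[3] T.F. Chan, G.H. Golub and P. Mulet, A nonlinear primal-dual method for total variation-based image restoration, *SIAM J. Sci. Comput.* 20 (1999) 1964–1977.

[4] X. Chen and P. Tseng, Non-interior continuation methods for solving semidefinite complementarity problems, *Math. Program.* 95 (2003) 431–474.

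[5] F. Feng, C. Ding and X. Li, A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity, arXiv:2402.13814.

[6] K. Fountoulakis and J. Gondzio, A second-order method for strongly convex $\ell_1$-regularization problems, *Math. Program.* 156 (2016) 189–219.

[7] Y. Igarashi and H. Yabe, A primal-dual exterior point method with a primal-dual quadratic penalty function for nonlinear optimization, *Pac. J. Optim.* 11 (2015) 721–736.

[8] A. Kato, H. Yabe and H. Yamashita, An interior point method with a primal-dual quadratic barrier penalty function for nonlinear semidefinite programming, *J. Comput. Appl. Math.* 275 (2015) 148–161.

[9] M. Kojima, M. Shida and S. Shindoh, Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs, *Math. Program.* 80 (1998) 129–160.

[10] L. Liang, D. Sun and K.-C. Toh, A squared smoothing Newton method for semidefinite programming, arXiv:2303.05825.

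[11] T. Okuno, Local convergence of primal-dual interior point methods for nonlinear semidefinite optimization using the Monteiro–Tsuchiya family of search directions, arXiv:2009.03020.

[12] D. Sun and J. Sun, Semismooth matrix-valued functions, *Math. Oper. Res.* 27 (2002) 150–169.

[13] M.J. Todd, K.C. Toh and R.H. Tütüncü, On the Nesterov–Todd direction in semidefinite programming, *SIAM J. Optim.* 8 (1998) 769–796.

[14] H. Yamashita and T. Tanabe, A primal-dual exterior point method for nonlinear optimization, *SIAM J. Optim.* 20 (2010) 3335–3363.

[15] H. Yamashita and H. Yabe, Local and superlinear convergence of a primal-dual interior point method for nonlinear semidefinite programming, *Math. Program.* 132 (2012) 1–30.

[16] H. Yamashita, H. Yabe and K. Harada, A primal-dual interior point method for nonlinear semidefinite programming, *Math. Program.* 135 (2012) 89–121.
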